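# Worst-case tours through separated targets in the Traveling Salesperson Problem for Dubins' vehicle

Claude

*Autonomous unpublished manuscript*

*Abstract*— For a Dubins' vehicle with a fixed turning radius, the shortest tour through $n$ points of the unit square has length of order $n^{2/3}$ for uniformly random points, and of order $n$ in the worst case. This article asks what happens when the points are arbitrary but at least $\delta$ apart. We give a deterministic polynomial-time algorithm whose tour, which may leave the square, has length $O(\delta^{-4/3})$. A separation of order $n^{-1/2}$ therefore yields the bound $O(n^{2/3})$ without any randomness. For at most $n$ points and $\delta=n^{-\alpha}$, the worst-case length is $\Theta(n^{4\alpha/3})$ if $1/2\le\alpha<3/4$, and $\Theta(n)$ if $\alpha>3/4$. At $\alpha=3/4$ it is $n^{1-o(1)}$, and yet $o(n)$.

## I. INTRODUCTION

In the Euclidean Traveling Salesperson Problem (TSP), random and worst-case sets of $n$ points in a square both have optimal tours of order $\sqrt n$. The two cases differ when the tour is traveled by a Dubins' vehicle [1], which moves forward along curves of bounded curvature. For this problem, known as the DTSP, the worst-case length is $\Theta(n)$ [2]. For uniformly random targets, Enright and Frazzoli [3] proved a lower bound of order $n^{2/3}$, and Savla, Frazzoli and Bullo [4] matched it with their RECURSIVE BEAD-TILING ALGORITHM.

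Linear cost is easily forced by crowding the targets onto a circle that is too tight to follow. Random targets, by contrast, are spread over the whole square. This suggests two questions. Does the bound $n^{2/3}$ need independence, or is it enough that the targets be spread out? And how far apart must they be before a sublinear tour is guaranteed? Both matter when an aerial vehicle inspects sites, such as trees or sensors, that have a minimum spacing but follow no probability law.

Later work on the DTSP has taken other directions. Le Ny, Feron and Frazzoli [5] proved that it is NP-hard. The smallest distance between targets appears in the guarantees of approximation algorithms (see [5], [6]), but these guarantees are relative to the optimum and do not say how large the optimum is. Adler, Gal and Karaman [7] showed that adversarial and random targets have costs of the same order for a broad class of systems that can reverse their motion. That class excludes Dubins' vehicle. We know of no earlier sublinear bound for arbitrary separated targets.

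The algorithm of [4] does not provide one. On an axis-parallel $\sqrt n\times\sqrt n$ grid, only $O(n^{5/6})$ of its beads are non-empty. Its $O(\log n)$ phases are thus guaranteed to service only $O(n^{5/6}\log n)$ targets.

This article makes three contributions, all for a fixed turning radius and at most $n$ targets in the unit square at mutual distances at least $\delta$.

1. We construct target sets whose tours have length $\Omega(\min\{n,\delta^{-4/3}\})$, provided that $n$ is polynomially smaller or polynomially larger than $\delta^{-4/3}$. For the remaining values of $n$ we lose a subpolynomial factor.
2. We propose the ROTATING ROW ALGORITHM, whose tour always has length $O(\min\{n,\delta^{-4/3}\})$. It takes from [4] the idea of phases with growing tiles and geometrically decreasing costs, but it selects a new direction for every pass.
3. We show that the order $\min\{n,\delta^{-4/3}\}$ is not attained at $n=\delta^{-4/3}$, where a factor $\sqrt{\log\log n}$ can always be saved. The exact order at that point remains open.

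Our averaging over directions is the energy argument of projection theory, due to Kaufman [8]. The lower bound nests two random patterns of familiar types. One resembles the sets meeting every tube sparsely that were studied by Carbery [9] and by Shmerkin and Suomala [10]. The other reflects the bound on the number of random points on a regular curve studied by Arias-Castro, Donoho, Huo and Tovey [11].

*Notation*

Fix $\rho>0$. A *Dubins' path* is a unit-speed planar curve whose tangent vector is $(1/\rho)$-Lipschitz. Any two configurations (position and heading) at distance $d$ are joined by such a path of length $d+O(\rho)$, made of two circular arcs and a segment. For a finite set $P$, let $\mathrm{DTSP}_\rho(P)$ be the least length of a closed Dubins' path through $P$.

Targets lie in $\mathcal Q=[0,1]^2$. As in [4], paths may leave $\mathcal Q$. A set is *$\delta$-separated* if its points are at mutual distances at least $\delta$. For $n\ge1$ and $0<\delta\le1$, define
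$$T(n,\delta)=\sup\{\mathrm{DTSP}_\rho(P):\ P\subset\mathcal Q\text{ is $\delta$-separated},\ |P|\le n\}.$$
Throughout, $\log$ is the natural logarithm, and
$$N=\delta^{-4/3},\qquad \lambda=\lceil3\log(1/\delta)\rceil,\qquad\text{so that } e^{-\lambda}\le\delta^3 .$$
The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from line to line. "Small $\delta$" means that $\delta$ is below a threshold depending only on $\rho$, and on $\varepsilon$ where that parameter appears.

Disks of radius $\delta/2$ about the points of a $\delta$-separated set do not overlap. Such a set therefore has at most
$$\tfrac4\pi(1+a/\delta)(1+a'/\delta)\tag{1}$$
points in any $a\times a'$ rectangle, and at most $9t^2/\delta^2$ points in any disk of radius $t\ge\delta$.

## II. THE DTSP WITH SEPARATED TARGETS

### A. A lower bound

Let $\Gamma$ be the family of graphs $y=f(x)$ and $x=f(y)$, where $f:\mathbb R\to\mathbb R$ is differentiable, $|f'|\le2$, and $f'$ is $(8/\rho)$-Lipschitz. This family is invariant under translations.

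*Lemma 2.1:* If every curve of $\Gamma$ contains at most $h$ points of $P$, then $\mathrm{DTSP}_\rho(P)\ge\rho|P|/(5h)$.

*Proof:* A closed Dubins' path has length $L\ge2\pi\rho$, so it splits into at most $5L/\rho$ arcs of length at most $\rho/4$. On each arc the heading stays within $\pi/4+1/4<\pi/3$ of one of the four axis directions. The arc is thus a graph with $|f'|\le\sqrt3$ and, almost everywhere, $|f''|\le(1+f'^2)^{3/2}/\rho\le8/\rho$. Extending $f$ affinely gives a curve of $\Gamma$. Each arc therefore contains at most $h$ targets. ∎

The *core* of a square is the concentric square with half the side.

*Lemma 2.2: (Two patterns)* There is an integer $K=K(\rho)\ge1$ such that the following hold whenever $1/R$, $m$, $s$ and $h$ are positive integers.

(i) Divide $[0,R]^2$ into closed squares of side $R^2$. If $m\le R^{-2}$ and
$$70R^{-2}(KmR/h)^h<1,\tag{2}$$
then one can select $m$ of these squares so that every curve of $\Gamma$ meets at most $h$ selected squares.

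(ii) Divide $[0,R]^2$ into squares of side $R/s$. If
$$32s^4(Ks^2R/h^3)^h<1,\tag{3}$$
then one can select a point in the core of each square so that every curve of $\Gamma$ contains at most $2h$ selected points.

*Proof:* Take $K\ge\max\{e(6+8/\rho),\,128e/\rho\}$.

(i) Suppose that a curve $y=f(x)$ of $\Gamma$ meets $[0,R]^2$. Then $|f(0)|\le3R$, and $|f(x)-f(0)-f'(0)x|\le4R^2/\rho$ on $[0,R]$. Round $f(0)$ to the nearest multiple of $R^2$, and $f'(0)$ to the nearest multiple of $R$. Over $[0,R]$, the curve lies in the strip of vertical half-width $(1+4/\rho)R^2$ about the resulting line.

Counting both kinds of graph, at most $2(7/R)(5/R)=70R^{-2}$ strips arise. Each meets at most $6+8/\rho$ squares in every column (or row), and so at most $(6+8/\rho)/R$ squares in all.

Select a uniformly random set of $m$ squares. Any $h$ given squares are all selected with probability at most $(mR^2)^h$. A given strip thus meets $h$ or more selected squares with probability at most
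$$\left(\frac{e(6+8/\rho)}{Rh}\right)^h(mR^2)^h\le(KmR/h)^h .$$
The claim follows from (2) and a union bound.

(ii) Select the points independently and uniformly in their cores. Suppose that $h+2$ points $(x_j,y_j)\in[0,R]^2$, with $x_1<\dots<x_{h+2}$, lie on a curve $y=f(x)$ of $\Gamma$. The second divided differences of $f$ are at most $4/\rho$ in absolute value. Given the abscissas, $y_j$ and $y_{j+1}$, the value $y_{j+2}$ is therefore confined to an interval of length $(8/\rho)(x_{j+2}-x_j)^2$.

Since $\sum_{j=1}^h(x_{j+2}-x_j)\le2R$, the inequality of arithmetic and geometric means bounds the product of these lengths by $(32R^2/(\rho h^2))^h$. All such tuples thus lie in a set of volume at most
$$V=\frac{R^{h+2}}{h!}\,R^2\left(\frac{32R^2}{\rho h^2}\right)^h .$$
The cores are disjoint and have area $R^2/(4s^2)$. The expected number of tuples of distinct selected points in this set is hence at most
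$$(4s^2/R^2)^{h+2}\,V\le16s^4(Ks^2R/h^3)^h,$$
where we used $h!\ge(h/e)^h$. The same bound holds for graphs $x=f(y)$. By (3), some selection has at most $h+1\le2h$ points on every curve of $\Gamma$. ∎

A curve of bounded curvature is straight to within $O(R^2)$ across a square of side $R$. This is why the next proof nests patterns at scales each of which is the square of the previous one.

*Theorem 2.3: (Lower bound for separated targets)*

(i) For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$ and $\rho$, such that for small $\delta$,
$$T(n,\delta)\ge c_\varepsilon\min\{n,N\}\qquad\text{whenever } n\le N^{1-\varepsilon}\text{ or } n\ge N^{1+\varepsilon}.$$

(ii) For small $\delta$ and all $n\ge1$,
$$T(n,\delta)\ge\min\{n,N\}\,e^{-C(\log\log N)^2}.$$

*Proof:* For an integer $k\ge1$, put
$$b=\big\lfloor(\sqrt N/\lambda)^{2^{-k}}\big\rfloor,\qquad R_j=b^{-2^j}\quad(0\le j\le k),\qquad R=R_k .$$
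We only use values of $k$ for which $b\ge\lambda\ge2^k$. For fixed $k$, this holds for small $\delta$. Since $(1+1/b)^{2^k}\le e$, we have
$$\lambda\delta^{2/3}\le R\le e\lambda\delta^{2/3},\qquad b\le N^{2^{-k-1}},\qquad\prod_{j<k}R_j^{-1}=\frac1{bR}.\tag{4}$$

Suppose that positive integers $m_0,\dots,m_{k-1},s,h$ are such that Lemma 2.2(i) applies to each $(R_j,m_j,h)$, and Lemma 2.2(ii) applies to $(R,s,h)$. Start with the square $[0,R_0]^2$. For $j=0,\dots,k-1$, replace every current square by a translate of the pattern of $m_j$ squares of side $R_{j+1}$. Then put a translate of the pattern of $s^2$ points in every final square. Call the resulting set $P_0$.

The points of $P_0$ lie in the cores of distinct squares of one grid of side $R/s$, so $P_0$ is $R/(2s)$-separated. It has $s^2\prod_{j<k}m_j$ points. A curve of $\Gamma$ meets at most $h^k$ final squares, and hence contains at most $2h^{k+1}$ points of $P_0$.

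For part (i), fix $k$ with $(k+2)2^{-k-1}<\varepsilon$.

*Few targets.* Take
$$m_j=\frac1{bR_j},\qquad s=\lfloor(bR)^{-1/2}\rfloor,\qquad h=K+2^{k+1}.$$
The left sides of (2) and (3) are at most $70\,b^{2^{k+1}-h}\le70/b<1$. The separation is at least $R^{3/2}\sqrt b/2\ge\delta$. By (4), for small $\delta$,
$$|P_0|\ge\frac1{4b^{k+2}R^2}\ge\frac N{4e^2\lambda^2b^{k+2}}\ge N^{1-\varepsilon}.$$
If $n\le N^{1-\varepsilon}$, apply Lemma 2.1 to any $n$ points of $P_0$. This gives $T(n,\delta)\ge\rho n/(10h^{k+1})$, where $h$ and $k$ depend only on $\varepsilon$ and $\rho$.

*Many targets.* Take instead
$$m_j=\frac\lambda{R_j},\qquad s=\Big\lfloor\frac R{2\delta}\Big\rfloor,\qquad h=3K\lambda .$$
We have $m_j\le R_j^{-2}$ because $\lambda\le b$. For small $\delta$, (4) gives $R_j^{-2}\le\delta^{-2}$, $s^4\le\delta^{-2}$ and $s^2R\le6\lambda^3$. The left sides of (2) and (3) are therefore at most $70\delta^{-2}3^{-h}\le70\delta<1$.

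Divide $\mathcal Q$ into $b^2$ squares of side $R_0$, and let $P$ consist of a translate of $P_0$ in each. The grids of side $R/s$ agree, so $P$ is $\delta$-separated. We have $|P|=b\lambda^ks^2/R$ and $R/(4\delta)\le s\le R/(2\delta)$, whence
$$\tfrac1{16}\,b\lambda^{k+1}N\le|P|\le b\lambda^{k+1}N.\tag{5}$$
A curve of $\Gamma$ meets at most $4b$ of the $b^2$ squares, so it contains at most
$$8b(3K\lambda)^{k+1}\tag{6}$$
points of $P$. For our fixed $k$ and small $\delta$, (5) gives $|P|\le N^{1+\varepsilon}$. Lemma 2.1 gives $\mathrm{DTSP}_\rho(P)\ge\rho N/(640(3K)^{k+1})$. This proves (i).

For (ii), note that the threshold on $\delta$ needed for (5) and (6) does not depend on $k$, as long as $b\ge\lambda\ge2^k$. Let $k$ be the largest integer with $(\sqrt N/\lambda)^{2^{-k}}\ge\lambda$. For small $\delta$ we have $k\ge1$, $\lambda\le b<\lambda^2$ and $2^k\le\log N\le\lambda$. Then $|P|\ge N$ by (5), and (6) is at most $e^{C(\log\log N)^2}$. Apply Lemma 2.1 to any $\min\{n,|P|\}$ points of $P$. ∎

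### B. A constructive upper bound

*1) Rows and passes:* We replace the beads of [4] by rectangles whose width is likewise quadratic in their length. Given a direction $\theta$, let $(u,v)$ be the coordinates obtained by rotating the axes through $\theta$. For $0<\ell\le1/2$, the *$(\theta,\ell)$-tiling* consists of the *boxes*
$$j\ell\le u<(j+1)\ell,\qquad j'\ell^2\le v<(j'+1)\ell^2,\qquad j,j'\in\mathbb Z .$$
The boxes with a given $j'$ form a *row*. The tiling has the following properties.

(P1) Two points in one box are at distance less than $2\ell$. At most $\sqrt2\,\ell^{-2}+2\le2\ell^{-2}$ rows meet $\mathcal Q$.

(P2) Let $p\ne q$, and let $\varphi$ be the direction of $q-p$. If $p$ and $q$ share a row, then $|p-q|\,|\sin(\theta-\varphi)|<\ell^2$. Hence $\theta$ lies, modulo $\pi$, in the interval of length $\pi\ell^2/|p-q|$ centered at $\varphi$.

Fix a base configuration at the origin.

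*Lemma 2.4: (Cost of a pass)* There is $C_0=C_0(\rho)$ with the following property. Any targets lying in distinct boxes of one row can be visited by a Dubins' path of length at most $C_0$ that starts and ends at the base configuration.

*Proof:* Choose an integer $\nu\ge2$ with $(\nu-1)^2\ge6\rho$, and group the targets by their box index $j$ modulo $\nu$. For consecutive targets $(u,v)$ and $(u',v')$ of a group, we have $u'-u\ge(\nu-1)\ell$ and $|v'-v|\le\ell^2$. Interpolate between them by
$$g\big(u+t(u'-u)\big)=v+(v'-v)(3t^2-2t^3),\qquad0\le t\le1,$$
and extend $g$ by constants to $[-2,2]$.

The function $g$ is continuously differentiable, with $|g'|\le3/2$ and, away from the targets, $|g''|\le6/(\nu-1)^2\le1/\rho$. Its graph is a Dubins' path of length at most $8$ that meets $\mathcal Q$. Joining these graphs, at most $\nu$ in number, to one another and to the base configuration costs a constant. ∎

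We call such a path a *pass*. Passes can be concatenated, so it suffices to bound their number. In particular, $n$ passes always suffice.

*2) Cells and isolated targets:* Until Theorem 2.7, assume that $\delta$ is a small power of $1/64$ and that $P\subset\mathcal Q$ is $\delta$-separated. Partition the plane into half-open square *cells* of side $r=\delta^{5/6}$, and put
$$I=\lceil\log_2\lambda\rceil,\qquad\ell_i=2^{i-3}\delta^{2/3},\qquad M_i=2\cdot8^{-i}\delta^{-1/3}\qquad(0\le i\le I).$$
For small $\delta$, each $1/\ell_i$ is an integer, and
$$r\le\ell_i\le\lambda\delta^{2/3}\le\tfrac12,\qquad M_i\ge\lambda .$$

A target is *outstanding* until it is serviced. Consider the condition

$(H_i)$ Every cell contains at most $M_i$ outstanding targets.

By (1), condition $(H_0)$ holds at the start, and $|P|\le2\delta^{-2}$.

An outstanding target is *isolated* in the $(\theta,\ell)$-tiling if no other outstanding target of its row is at distance less than $2\ell$ from it. By (P1) and Lemma 2.4, one pass can service all the isolated targets of a row. Let $D_i$ be the set of the $1/\ell_i$ multiples of $\pi\ell_i$ in $[0,\pi)$.

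*Lemma 2.5:* If $(H_i)$ holds, then every outstanding target is isolated in the $(\theta,\ell_i)$-tiling for at least half of the directions $\theta\in D_i$.

*Proof:* Write $\ell=\ell_i$, fix an outstanding target $p$, and choose $\theta\in D_i$ uniformly. By (P2), a target $q$ with $0<|p-q|<2\ell$ shares the row of $p$ with probability at most
$$\frac{\ell^2}{|p-q|}+\ell\le\frac{3\ell^2}{|p-q|}.$$
We bound the sum of $1/|p-q|$ over the outstanding targets $q$ of this kind.

Targets in the cell of $p$ or in one of its eight neighbors are within $3r$ of $p$. Splitting this disk into dyadic annuli and using separation, their contribution is at most
$$\sum_{j\ge0}\frac{9(2^{-j}3r)^2}{\delta^2}\cdot\frac{2^{j+1}}{3r}=\frac{108r}{\delta^2}.$$

For $j\ge2$, the $j$-th ring of cells around the cell of $p$ has $8j$ cells, all at distance at least $(j-1)r$ from $p$. By $(H_i)$, it contributes at most $16M_i/r$. At most $2\ell/r$ of these rings come within $2\ell$ of $p$.

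The probability that $p$ is not isolated is therefore at most
$$3\ell^2\left(\frac{108r}{\delta^2}+\frac{32M_i\ell}{r^2}\right)\le324\lambda^2\delta^{1/6}+\frac38\le\frac12$$
for small $\delta$. ∎

### C. The algorithm

For an integer $k\ge1$, let
$$\Phi_k=\sum_Z\binom{m_Z}{k},$$
where $m_Z$ is the number of outstanding targets in the cell $Z$. Thus $\Phi_k$ counts the $k$-element sets of outstanding targets that lie in a common cell. Minimizing such a potential greedily is a standard way to derandomize a tail bound, in the spirit of [12].

The ROTATING ROW ALGORITHM runs through phases $i=0,\dots,I$. A *candidate* of phase $i$ is a row that meets $\mathcal Q$ and belongs to a $(\theta,\ell_i)$-tiling with $\theta\in D_i$. Each pass services the currently isolated targets of one candidate.

(i) Phase $i<I$ consists of $20\ell_i^{-2}$ passes. Each uses the candidate that leaves the smallest value of $\Phi_\lambda$.

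(ii) Phase $I$ consists of $4\lambda\ell_I^{-2}$ passes. Each uses the candidate that leaves the smallest value of $\Phi_1$.

*Lemma 2.6:* Condition $(H_i)$ holds throughout phase $i$, and no target is outstanding after phase $I$.

*Proof:* Suppose that $(H_i)$ holds when phase $i$ begins. It then holds throughout the phase, since targets are only removed.

Before any given pass, choose $\theta\in D_i$ uniformly, and then choose uniformly one of the rows in that direction that meet $\mathcal Q$. By Lemma 2.5 and (P1), this random candidate services each outstanding target with probability at least $\ell_i^2/4$.

Two targets in one cell are at distance less than $2\ell_i$, so they cannot both be isolated in the same row. For the targets of one cell, the events of being serviced are thus *disjoint*. Each set counted by $\Phi_k$ consequently loses a member with probability at least $k\ell_i^2/4$. The best candidate does at least as well as the average, and so multiplies $\Phi_k$ by at most $\exp(-k\ell_i^2/4)$.

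Let $i<I$. At most $2\delta^{-2}$ cells are non-empty, so the phase starts with $\Phi_\lambda\le2\delta^{-2}(eM_i/\lambda)^\lambda$. It ends with
$$\Phi_\lambda\le2\delta^{-2}e^{-5\lambda}\Big(\frac{eM_i}\lambda\Big)^\lambda=2\delta^{-2}(8e^{-4})^\lambda\Big(\frac{M_{i+1}}\lambda\Big)^\lambda<\Big(\frac{M_{i+1}}\lambda\Big)^\lambda,$$
because $8e^{-4}<e^{-1}$ and $e^{-\lambda}\le\delta^3$. A cell with $m>M_{i+1}\ge\lambda$ outstanding targets would alone contribute $\binom m\lambda\ge(m/\lambda)^\lambda$, which exceeds this bound. Hence $(H_{i+1})$ holds, and the first claim follows by induction.

Phase $I$ ends with $\Phi_1\le2\delta^{-2}e^{-\lambda}<1$. Since $\Phi_1$ is the number of outstanding targets, none is left. ∎

### D. A bound on the length of the tour

*Theorem 2.7: (Upper bound for separated targets)* For all $n\ge1$ and $0<\delta\le1$,
$$T(n,\delta)\le C\min\{n,\delta^{-4/3}\}.$$
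A tour satisfying this bound can be computed deterministically, using polynomially many (in $n$) real arithmetic operations, comparisons and square roots.

*Proof:* If $n\le N$, use one pass per target. Do the same if $\delta$ is not small, in which case $|P|$ is bounded by (1).

Otherwise, round $\delta$ down to a power of $1/64$. This preserves separation and changes $N$ by a bounded factor. By Lemma 2.6, the algorithm services every target. The number of passes is
$$\sum_{i<I}20\ell_i^{-2}+4\lambda\ell_I^{-2}\le\Big(\frac{80}3+4\Big)\ell_0^{-2}\le2000\,\delta^{-4/3},$$
and each has length at most $C_0$. Each pass requires evaluating $O(\ell_0^{-3})=O(\delta^{-2})$ candidates. Since $1/\delta=O(n^{3/4})$ in this case, the total work is polynomial in $n$. ∎

In particular, $n$ targets with separation of order $n^{-1/2}$ always have a tour of length $O(n^{2/3})$. Theorem 2.7 bounds the length itself, and is not an approximation ratio. Special sets, such as the square grid, have much shorter tours.

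## III. THE CRITICAL SEPARATION

Theorems 2.3 and 2.7 suggest that $T(n,\delta)$ has order $\min\{n,N\}$ for all $n$. We now show that this fails at $n=N$.

*Lemma 3.1: (A rich row)* Let $\delta$ be small, and let $P\subset\mathcal Q$ be a $\delta$-separated set of $n\ge1$ points. Let $h$ be the largest number of non-empty boxes in a row, over all $(\theta,\ell)$-tilings. Then
$$h^2\ge c\,\frac nN\log\log N .$$

*Proof:* For $S\subseteq P$, let $X(S;\theta,\ell)$ count the ordered pairs of points of $S$, equal or not, that share a box of the $(\theta,\ell)$-tiling. If $S$ meets at most $m$ rows, then it occupies at most $hm$ boxes, and the Cauchy–Schwarz inequality gives
$$X(S;\theta,\ell)\ge\frac{|S|^2}{hm}.\tag{7}$$
Put $w=\delta^{1/4}$. We bound from both sides the energy
$$E=\sum_{p,q\in P}\frac1{\max\{|p-q|,w\}} .$$

*Step 1: every strip of width $w$ contains at most $ChwN$ targets.* Let $S$ be the set of targets in such a strip, and let $\theta_0$ be the direction of the strip. Take $\ell=\delta^{2/3}$, so that $\ell^2=1/N$, and choose $\theta$ uniformly in $[\theta_0,\theta_0+w]$. The set $S$ lies in a $\sqrt2\times w$ rectangle of direction $\theta_0$, so it meets at most $3wN+2\le4wN$ rows.

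Fix $p\in S$ and $t\in\{\delta,2\delta,4\delta,\dots\}$ with $t<2\ell$. Consider the targets $q$ with $t\le|p-q|<2t$ that share a box with $p$ for some $\theta\in[\theta_0,\theta_0+w]$. By (P2), they lie in a rectangle of size $4t\times2(2tw+\ell^2)$. By (1), and since $\ell^2\le\delta$, there are at most $C(t/\delta)(1+tw/\delta)$ of them. By (P2) again, each shares a box with $p$ with probability at most $\pi\ell^2/(tw)$.

Summing over $p$ and over the $O(\lambda)$ values of $t$ gives
$$\mathrm E[X(S;\theta,\ell)]\le|S|\left(1+C\sum_t\Big(\frac{\ell^2}{\delta w}+\frac{t\ell^2}{\delta^2}\Big)\right)\le|S|\Big(1+C\lambda\delta^{1/12}+C\frac{\ell^3}{\delta^2}\Big)\le C|S|.$$
Together with (7), this yields $|S|\le ChwN$.

*Step 2: an upper bound on $E$.* Fix $p\in P$, and take the strip of width $w$ centered on a line through $p$ with uniformly random direction. It contains $p$, and it contains a point $q\ne p$ with probability
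$$\frac2\pi\arcsin\min\Big\{1,\frac w{2|p-q|}\Big\}\ge\frac w{\pi\max\{|p-q|,w\}} .$$
By Step 1, the expected number of targets in the strip is at most $ChwN$. Summing over $p$, we obtain
$$E\le ChnN.\tag{8}$$

*Step 3: a lower bound on $E$.* Let $d_j=2^{-2^j}$ and $J=\lfloor\log_2\log_2(1/w)\rfloor$. Then $d_j^2=d_{j+1}\ge w$ for $0\le j<J$. By (P1) and (7), we have $X(P;\theta,d_j)\ge n^2d_{j+1}/(2h)$ for every $\theta$.

Now choose $\theta$ uniformly in $[0,\pi)$. By (P1) and (P2), a pair at distance $t$ can share a box only if $t<2d_j$, and it does so with probability at most $d_{j+1}/\max\{t,d_{j+1}\}$. Therefore
$$\frac{n^2}{2h}\le\sum_{\substack{p,q\in P\\|p-q|<2d_j}}\frac1{\max\{|p-q|,d_{j+1}\}}\qquad(0\le j<J).\tag{9}$$

Sum (9) over $j$. Fix a pair $(p,q)$, and put $\tau=\max\{|p-q|,w\}$. The pair appears for the index $j$ only if $\tau<2d_j$, and it then contributes $1/\max\{\tau,d_{j+1}\}$. The indices with $d_{j+1}\ge\tau$ contribute at most $2/\tau$ in total, because the $d_j$ are distinct powers of two. At most two indices satisfy $d_{j+1}<\tau<2d_j$, because $2d_{j+2}\le d_{j+1}$, and each contributes $1/\tau$. Hence
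$$\frac{Jn^2}{2h}\le4E.$$
Since $J\ge c\log\log N$, comparison with (8) proves the lemma. ∎

*Theorem 3.2: (Gain near the critical separation)* For small $\delta$ and all $n\ge1$,
$$T(n,\delta)\le C\sqrt{\frac{nN}{\log\log N}} .$$

*Proof:* Let $\gamma=(c\log\log N/N)^{1/2}$, with $c$ as in Lemma 3.1. The outstanding targets always form a $\delta$-separated set. When $m\ge1$ of them remain, Lemmas 2.4 and 3.1 provide a pass that services $h\ge\gamma\sqrt m$ of them. This pass lowers the square root of their number by
$$\sqrt m-\sqrt{m-h}\ge\frac h{2\sqrt m}\ge\frac\gamma2 .$$
At most $2\sqrt n/\gamma$ passes are therefore needed. ∎

Taking $\delta=n^{-\alpha}$, so that $N=n^{4\alpha/3}$, in Theorems 2.3, 2.7 and 3.2 answers the questions of the Introduction.

*Corollary 3.3: (Worst case as a function of the separation)* Fix $\rho>0$ and $\alpha\ge1/2$, and let $n\to\infty$.

(i) If $\alpha<3/4$, then $T(n,n^{-\alpha})\in\Theta(n^{4\alpha/3})$.

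(ii) If $\alpha=3/4$, then
$$n\,e^{-C(\log\log n)^2}\le T(n,n^{-\alpha})\le\frac{Cn}{\sqrt{\log\log n}} .$$

(iii) If $\alpha>3/4$, then $T(n,n^{-\alpha})\in\Theta(n)$.

In particular, a separation of $n^{-\alpha}$ guarantees a tour of length $o(n)$ if and only if $\alpha\le3/4$.

## IV. CONCLUSIONS

For a fixed turning radius, the minimum distance between targets interpolates between the two known growth rates of the DTSP. At separation $n^{-1/2}$, the worst arrangement costs only a constant factor more than a uniformly random one. As the separation exponent grows from $1/2$ to $3/4$, the exponent of the worst-case length grows linearly from $2/3$ to $1$.

The exact order at separation $n^{-3/4}$ lies between the two bounds of Corollary 3.3(ii), and we have not determined it. It would also be of interest to find the corresponding thresholds in three dimensions, and for other vehicles that cannot reverse their motion.
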